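# Auditing Least Squares with Just Over Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness audit bounds how far a least-squares coefficient can move when $k$ of $n$ samples in $\mathbb R^d$ are deleted. Rubinstein and Hopkins proved that the upper and lower bounds of their quadratic-time algorithm ACRE agree up to a factor $1+o(1)$. Their theorem requires exponentially decaying tails, a linear model with Gaussian noise, and $k\ll\min\{n/\sqrt d,\;n^2/d^2\}$.

We prove such a guarantee from $q>4$ moments and a nondegeneracy condition, with no model for the labels. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, fewer than four moments do not suffice, and the exponent $1-4/q$ in our error bound is optimal.

In the original model, we reduce the relative error from $\tilde O((d+k\sqrt d)/n)$ to $\tilde O((d+k)/n)$. We do so for all $k\ll n/\sqrt d$ in randomized time $\tilde O(nd+d^3)$. When $n\ge d^2$, we do so for all $k\ll n/d^{1/8+\gamma}$ in polynomial time, for any fixed $\gamma>0$.

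## 1 Introduction

Suppose that ordinary least squares (OLS) has been fitted to samples $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathbb R^{d+1}$. An audit reports an interval that contains the largest change achievable by deleting $k$ of them. This paper asks:

> *How little must be assumed about the data for an efficient audit to be nearly exact?*

**Problem 1 (Robustness auditing [BGM20]).** Let $\beta$ be the OLS fit, and let $\beta_{-T}$ be the fit without the samples in $T$. Given a nonzero $e\in\mathbb R^d$, find bounds $L_k\le\Delta_k\le U_k$ on
$$\Delta_k=\max_{|T|=k}\langle\beta-\beta_{-T},e\rangle .$$

**The known guarantee.** Rubinstein and Hopkins [RH25] call a mean-zero distribution *well-behaved* if its standardized one-dimensional marginals have tails $\exp(-\Omega(t^c))$ for some fixed $c>0$. Their algorithm ACRE takes time $\tilde O(n^2d)$ and is valid on every input. Suppose that the covariates are well-behaved and that the labels are a linear function of them plus independent Gaussian noise. Their Theorem 1.2 then gives
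$$\frac{U_k}{L_k}=1+\tilde O\Big(\frac{d+k\sqrt d}{n}\Big)\qquad\text{for }k\le\tilde\Theta\Big(\min\Big\{\frac n{\sqrt d},\frac{n^2}{d^2}\Big\}\Big).\tag{1}$$

**Why the assumptions matter.** These hypotheses exclude binary outcomes, heteroscedastic noise, nonlinear responses and polynomial tails. Such data are common in audits. For example, Azar, Feldman and Nadler [AFN25] trace the fragility of a standard econometric benchmark to its heavy-tailed responses.

### 1.1 Our Contributions

Our algorithm is HECTARE (**H**eavy-tail **E**nabled **C**ertificates **T**hat **A**udit **R**obustness **E**fficiently). It calls a *backend*, which bounds how much of the empirical covariance any $k$ samples can carry.

Running times count arithmetic operations and treat the fitted vectors $\beta$ and $(X^\top X)^{-1}e$ as given. Computing these vectors exactly takes $O(nd^2)$ operations. Throughout, $\epsilon,\gamma\in(0,1)$ and $\delta\in(0,1/2)$ are parameters.

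**Theorem 1.1 (Correctness).** *On every input of full column rank, HECTARE returns possibly infinite bounds with $L_k\le\Delta_k\le U_k$ for all $k$, as follows.*

| Backend | Time | Bounds are valid |
|---|---|---|
| Pivot | $\tilde O(nd+d^3/\epsilon^2)$, expected | with probability $1-\delta$ over its coins |
| Pivot, exhaustive ($\epsilon=0$) | $\tilde O(n^2d^2)$ | always |
| Block | $\tilde O(nd^2/\epsilon)$ | always |
| Network | $\tilde O(nd^4)+d^{O_\gamma(1)}$ | always |

**Theory for finitely many moments.** Consider a distribution of $(X,Y)$ with invertible second-moment matrix. Let $\Sigma_*=\mathbb EXX^\top$, let $\beta_*$ be the best linear predictor, and put
$$Z=e^\top\Sigma_*^{-1}X,\qquad \xi=Y-\langle\beta_*,X\rangle.$$

**Definition 1 (Regular distribution).** The distribution is *$(q,\kappa)$-regular* if $\|f\|_q\le\kappa\|f\|_2$ for every linear function $f$ of $(X,Y)$, and $\mathbb E|Z\xi|\ge\|Z\|_2\|\xi\|_2/\kappa$.

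The second condition says that the influence function $Z\xi$ is not negligible. If $q\ge4$ and $\xi$ is independent of $X$, it follows from the first condition, with $\kappa^4$ in place of $\kappa$.

**Theorem 1.2 (Tightness from $q>4$ moments, proof in Section 6).** *Let the samples be iid from a $(q,\kappa)$-regular distribution with $q>4$. Let $P=(\kappa\delta^{-1/q}\log(n/\delta))^C$, where $C$ is an absolute constant. Set*
$$\chi_k=\begin{cases}\epsilon+\dfrac{d^{q/(q-4)}+k\sqrt d}{n}&\text{for the pivot backend},\\[2mm]\sqrt{k\,d^{1/8+\gamma}/n}&\text{for the network backend, provided }n\ge d^{2q/(q-4)}.\end{cases}$$
*With probability at least $1-\delta$, every $k$ with $P\chi_k^{1-4/q}\le1$ satisfies $L_k>0$ and*
$$\frac{U_k}{L_k}\le1+P\chi_k^{1-4/q}.$$

Taking $q=\log^2n$, $\delta=e^{-q}$ and $\epsilon=d/n$ recovers (1), without the restriction $k\le n^2/d^2$.

**Theory for well-behaved data.** Under the hypotheses of [RH25] we obtain a smaller error.

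**Theorem 1.3 (Proof in Section 7).** *In the model of (1), there is a constant $C$, depending only on the tail constants, with the following property. Let $n\ge d\log^Cn$, $\epsilon=\log^{-C}n$ and $\delta=n^{-\log n}$. With probability $1-n^{-\omega(1)}$, we have $L_k>0$ and*
$$\frac{U_k}{L_k}=1+\tilde O\Big(\frac{d+k}{n}\Big)$$

- *for all $k\le n/(\sqrt d\log^Cn)$, using the pivot backend (expected time $\tilde O(nd+d^3)$) or the block backend (deterministic time $\tilde O(nd^2)$);*
- *for all $k\le\min\{n,n^2/d^2\}/(d^{1/8+\gamma}\log^Cn)$, using the network backend.*

**Limits of efficient auditing.** The threshold of four moments and the exponent $1-4/q$ are both optimal.

**Theorem 1.4 (Proof in Section 8).** *Fix a rational $q>2$, a constant $c\ge1$, and $\gamma\in(0,1)$. Consider instances with $d^c\le k\le n/d^c$ and iid samples from an arbitrary $(q,10\sqrt q)$-regular distribution. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm returns, with probability $3/4$, bounds $0<L_k\le\Delta_k\le U_k$ such that*
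$$\frac{U_k}{L_k}\le\begin{cases}d^{1-\gamma}&\text{if }q<4,\\ 1+(k/n)^{1-4/q+\gamma}&\text{if }q\ge4.\end{cases}$$

### 1.2 Prior Work and Future Directions

**Prior work on auditing.** The closest work is [RH25]. From it we take the split into first-order and higher-order effects, the use of an exchangeable backend, and the leave-one-out analysis of the influence scores. Earlier certificates appear in [MR23, FH23].

Influence-based searches [BGM20, WAN26] find removal sets but do not bound $\Delta_k$ from above. Konrad and Kuschnig [KK26] solve the problem exactly when the removal effect is linear-fractional, as it is when residualized inputs are held fixed. The results of [AFN25] allow misspecified labels, but they are probabilistic bounds for subgaussian data and do not certify a given dataset.

**Prior work on certificates.** For subgaussian covariates, the sparse singular value certificates of [DHPT24] reach $k\approx\min\{n,n^{3/2}/d^{1+\gamma}\}$, which is further than our backends go. Neither regular nor well-behaved distributions need be subgaussian.

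For arbitrary vectors, Hopkins and Tiegel [HT26] approximate the largest directional fourth moment within a factor $\sqrt d$. They use the matrices $\mathbb E_j\langle x_i,x_j\rangle^2x_jx_j^\top$. Our pivot matrices are truncated variants of these, and Section 5 uses the same contractions. A factor $\sqrt d$ would stop the audit at $k\approx n/\sqrt d$, so Section 5 proves the sharper estimate that we need. Its networks are modelled on Gowers box norms and the reflection hypergraphs of [CL17].

Claim 6.2 uses sample compression, as in the analysis of margin classifiers. Related moment estimates appear in [GR07].

**Future directions.** We do not improve the theorem of [RH25] on one-hot features, and we report no experiments. The network backend has a very large exponent and is of theoretical interest only. We have not shown that our dependence on $d$ is necessary.

### 1.3 Organization of this Paper

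Section 2 fixes notation. Sections 3–5 describe the algorithm and its backends, and together prove Theorem 1.1. Sections 6–8 prove Theorems 1.2–1.4.

## 2 Preliminaries

The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator norm for matrices. We write $\|f\|_q$ for the $L_q$ norm of a random variable. Let $\ell=C_0\log(n/\delta)$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\ell$.

For $T\subseteq[n]$, set
$$\Sigma_T=\frac1n\sum_{i\in T}X_iX_i^\top,\qquad\Sigma=\Sigma_{[n]},\qquad x_i=\Sigma^{-1/2}X_i,\qquad C_T=\frac1n\sum_{i\in T}x_ix_i^\top .$$
A *backend* outputs numbers $\hat\rho_k\ge\max_{|T|\le k}\|C_T\|$ for the powers of two $k<2n$. In computations, Cholesky factors may replace matrix square roots.

Define $z_i=e^\top\Sigma^{-1}X_i/\sigma_z$ and $r_i=(Y_i-\langle\beta,X_i\rangle)/\sigma_r$, where $\sigma_z,\sigma_r>0$ are chosen so that both sequences have mean square one. If all residuals vanish, we return infinite bounds. We measure removal effects in units of $\sigma_z\sigma_r$, and write
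$$\alpha_i=z_ir_i,\qquad b_i=z_i^2+r_i^2,\qquad \operatorname{Top}_k(c)=\frac1n\max_{|T|=k}\sum_{i\in T}c_i .$$

The letters $t,t_0$ denote powers of two that are at least $1$. For every real $a$,
$$a^2\le t_0+\sum_{t\ge t_0}t\,\mathbf 1[a^2>t].\tag{2}$$

**Fact 2.1 (Matrix Chernoff and Bernstein [Tro15]).** *Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $u\ge1$. Except with probability $O(de^{-u})$,*
$$\tfrac12\|\mathbb ES\|-bu\le\|S\|\le2\|\mathbb ES\|+bu,\qquad\|S-\mathbb ES\|=O\big(\sqrt{\|\mathbb ES\|bu}+bu\big).$$

**Fact 2.2 (Sketching and the power method; see [Woo14]).** *Each of the following can be done with failure probability $e^{-\ell}$.*

1. *For $J\subseteq[n]$, find $Q$ with $\frac12\Sigma_J\preceq Q\preceq\Sigma_J$, in time $\tilde O(nd+d^3)$ and reading only the samples in $J$.*
2. *Find numbers $\nu_i$ with $\|Q^{-1/2}X_i\|\le\nu_i\le2\|Q^{-1/2}X_i\|$ for all $i$, in the same time.*
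3. *For $S\succeq0$, find a number in $[\|S\|,2\|S\|]$ using $\tilde O(1)$ matrix–vector products.*

Our deterministic algorithms compute the first two quantities exactly. For the third, they compute $(\operatorname{tr}S^r)^{1/r}$ with $r\ge\log_2d$ by repeated squaring.

## 3 HECTARE: Charging the Error to Individual Samples

### 3.1 An Additive Bound on the Higher-Order Effect

With heavy tails, a few samples have large $b_i$, and a single bound on $\|C_T\|$ treats them too pessimistically. However, we know which samples these are, so we can measure their covariance directly. We then charge each sample its own error term.

The *windows* are the following $O(\log n)$ sets:

- the *size windows* $\{i:b_i\ge2^j\}$, for $1\le2^j\le2n$;
- the *rank windows*, consisting of the $2^j$ samples with the largest $\alpha_i$, for $1\le2^j\le n$.

Let $m_0$ be the number of windows plus one. For each window $V$, let $\lambda_V\in[\|C_V\|,4\|C_V\|]$. Given $\rho\le1/2$, define
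$$\lambda_i=\min\Big\{\rho,\ \min_{V\ni i}\lambda_V\Big\},\qquad\pi_i=m_0\lambda_ib_i.\tag{3}$$

**Claim 3.1.** *If $\|C_T\|\le\rho\le1/2$, then the fit without $T$ is unique, and*
$$\Big|\langle\beta-\beta_{-T},e\rangle-\frac1n\sum_{i\in T}\alpha_i\Big|\le\frac1n\sum_{i\in T}\pi_i .$$

*Proof.* The matrix $I-C_T$ is invertible, which gives uniqueness. Put $g_T(c)=\frac1n\sum_{i\in T}c_ix_i$, and let $u$ be the unit vector with $z_i=\langle u,x_i\rangle$. By the normal equations, the removal effect is $u^\top(I-C_T)^{-1}g_T(r)$. Since $C_Tu=g_T(z)$, this equals
$$\frac1n\sum_{i\in T}\alpha_i+g_T(z)^\top(I-C_T)^{-1}g_T(r).$$
The last term has absolute value at most $2\|g_T(z)\|\|g_T(r)\|\le\|g_T(z)\|^2+\|g_T(r)\|^2$.

Split $T$ into at most $m_0$ parts, according to which number attains the minimum in (3). On each part $T'$, Cauchy–Schwarz gives
$$\|g_{T'}(c)\|^2\le\|C_{T'}\|\cdot\frac1n\sum_{i\in T'}c_i^2\le\frac1n\sum_{i\in T'}\lambda_ic_i^2 .$$
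Hence $\|g_T(c)\|^2\le\frac{m_0}n\sum_{i\in T}\lambda_ic_i^2$. Apply this to $c=z$ and $c=r$. ∎

### 3.2 Algorithm

**Algorithm 1 (HECTARE).**

1. Compute $\alpha$, $b$, the windows and the numbers $\lambda_V$. Run the backend.
2. For each $k$, let $k'$ be the least power of two with $k'\ge k$.
3. If $\hat\rho_{k'}>1/2$, return $L_k=-\infty$ and $U_k=\infty$. Otherwise, define $\pi$ by (3) with $\rho=\hat\rho_{k'}$, and return
$$L_k=\operatorname{Top}_k(\alpha-\pi),\qquad U_k=\operatorname{Top}_k(\alpha+\pi).$$

These bounds are valid by Claim 3.1. To obtain $\lambda_V$, apply Fact 2.2(1) with $J=[n]$, and then Fact 2.2(3) to $Q^{-1/2}\Sigma_VQ^{-1/2}$. Only $O(\log n)$ sorts are needed. Apart from the backend, the time is therefore $\tilde O(nd+d^3)$ with randomization and $\tilde O(nd^2)$ without.

## 4 Backends from Inner Products

Split $[n]$ into two fixed halves. We bound $\|C_T\|$ for subsets of each half and add the two bounds.

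For a half $J$ with complement $J'$, compute $Q$ from $J'$ using Fact 2.2(1), and return $\infty$ if $Q$ is singular. For $i,j\in J$, put
$$y_i=Q^{-1/2}X_i,\qquad G_{ij}=\langle y_i,y_j\rangle .$$
Since $Q\preceq\Sigma$, every $T\subseteq J$ satisfies
$$\|C_T\|\le\Big\|\frac1n\sum_{i\in T}y_iy_i^\top\Big\|.\tag{4}$$
On iid data, the vectors $y_i$ are independent conditionally on $Q$.

### 4.1 The Block Backend

Cut $J$ into at most $1+\epsilon n/d$ blocks of size at most $\lceil d/\epsilon\rceil$. Compute $G_{ij}$ within each block, in total time $O(nd^2/\epsilon)$. Gershgorin's theorem in each block and the triangle inequality across blocks bound (4), for $|T|\le k$, by
$$\Big(\frac\epsilon d+\frac1n\Big)\max_iG_{ii}+\frac kn\max_{i\ne j\text{ in one block}}|G_{ij}|.\tag{5}$$
This is the output for $J$.

### 4.2 The Pivot Backend

Under heavy tails, the largest inner product is much larger than a typical one. We therefore measure the covariance carried by the large inner products.

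Obtain $\nu_i\in[\|y_i\|,2\|y_i\|]$ from Fact 2.2(2), and set
$$D=\max_{i\in J}\nu_i^2,\qquad\Lambda=\Big(\frac1n\sum_{i\in J}\nu_i^3\Big)^{2/3},\qquad\epsilon'=\frac{\epsilon\Lambda}d .$$
Return $\infty$ if $D\ge n$. For each $t<D$, define
$$W_t=\{i\in J:\nu_i^2>t\sqrt d\},\qquad I_t=\{i\in J:t<\nu_i^2\le t\sqrt d\},$$
$$w_{ij}=\frac{|G_{ij}|}t\,\mathbf 1\big[|G_{ij}|>t/4\big],\qquad S_{i,t}=\frac1n\sum_{j\in I_t\setminus\{i\}}w_{ij}\,y_jy_j^\top .$$

**Algorithm 2 (Pivot backend on one half).** For each $t<D$:

1. Estimate $\|\frac1n\sum_{i\in W_t}y_iy_i^\top\|$ by Fact 2.2(3), and call the result $\omega_t$.
2. Make each $i\in I_t$ a *pivot* independently, with probability $\min\{1,2\ell t/(\epsilon'n)\}$.
3. For each pivot, compute $s_{i,t}$ with $\|S_{i,t}\|\le s_{i,t}\le8\|S_{i,t}\|+6\epsilon'$.
4. Set $\tau_t=\omega_t+8D/n+\epsilon'+4\max_is_{i,t}$, where an empty maximum is zero.

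Output $\min_{t_0}\big\{t_0k/n+\sum_{t_0\le t<D}\tau_t\big\}$.

In the exhaustive version, $\epsilon=0$, every $i\in I_t$ is a pivot, and $S_{i,t}$ is formed explicitly. This takes time $\tilde O(n^2d^2)$.

**Claim 4.1 (A heavy direction has many witnesses).** *Let $v$ be a unit vector. Suppose that $B\subseteq I_t$, that $|B|\ge8D/t$, and that $\langle y_i,v\rangle^2>t$ on $B$. Then at least half of the indices $i\in B$ satisfy $\|S_{i,t}\|\ge t|B|/(4n)$.*

*Proof.* Let $B'$ be the set of indices in $B$ that fail the inequality. Suppose that $m=|B'|\ge|B|/2\ge4D/t$. Then
$$\sum_{i,j\in B'}|G_{ij}|\ge\Big\|\sum_{i\in B'}\operatorname{sign}(\langle y_i,v\rangle)\,y_i\Big\|^2\ge tm^2 .$$
The diagonal contributes at most $Dm\le tm^2/4$. Entries with $|G_{ij}|\le t/4$ contribute at most another $tm^2/4$. Thus some $i\in B'$ has $\sum_{j\in B'\setminus\{i\}}w_{ij}\ge m/2$. For this index, $v^\top S_{i,t}v\ge tm/(2n)\ge t|B|/(4n)$, a contradiction. ∎

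**Claim 4.2 (Validity).** *Except with probability $O(\ell e^{-\ell})$ over the pivots, the output of Algorithm 2 bounds (4) for all $|T|\le k$, provided its estimates are correct.*

*Proof.* Fix $t$. Let $B$ be a largest set of the form $\{i\in I_t:\langle y_i,v\rangle^2>t\}$ with $\|v\|=1$. This set is determined before the pivots are drawn.

If $t|B|/n>8D/n+\epsilon'$, Claim 4.1 supplies at least $\epsilon'n/(2t)$ witnesses. All of them are missed with probability at most $e^{-\ell}$. Outside this event, $\omega_t+t|B|/n\le\tau_t$, whatever the size of $B$.

Indices outside $W_t\cup I_t$ have $\|y_i\|^2\le t$. So every unit vector $v$ satisfies
$$\frac tn\,\#\{i\in J:\langle y_i,v\rangle^2>t\}\le\tau_t .$$
For $t\ge D$ this count is zero. Now sum (2) over $i\in T$, with $a=\langle y_i,v\rangle$. ∎

**Claim 4.3 (Running time).** *Step 3 can be implemented with failure probability $O(de^{-\ell})$ per pivot, so that the backend takes expected time $\tilde O(nd+d^3/\epsilon^2)$.*

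*Proof.* For a pivot $i$, draw $n_i=\lceil\ell\nu_i\Lambda^{3/2}/(t\epsilon')\rceil$ independent indices from $J$, with probabilities $p_j=\nu_j^3/(n\Lambda^{3/2})$. Let $\tilde S$ be the sum, over these draws, of
$$\frac{w_{ij}\mathbf 1[j\in I_t\setminus\{i\}]}{n\,n_i\,p_j}\,y_jy_j^\top .$$
Then $\mathbb E\tilde S=S_{i,t}$. Since $w_{ij}\le\nu_i\nu_j/t$, each term has norm at most $\epsilon'/\ell$. By Fact 2.1,
$$\tfrac12\|S_{i,t}\|-\epsilon'\le\|\tilde S\|\le2\|S_{i,t}\|+\epsilon'.$$
Take an estimate $\tilde s$ of $\|\tilde S\|$ from Fact 2.2(3), and set $s_{i,t}=2\tilde s+2\epsilon'$. We apply $Q^{-1/2}$ outside the sum and never form the vectors $y_j$. The cost is then $\tilde O(d^2+n_id)$.

Hölder's inequality gives $\frac1n\sum\nu_i^2\le\Lambda$ and $\frac1n\sum\nu_i\le\Lambda^{1/2}$. The first bound implies $t|I_t|\le n\Lambda$, so each level has at most $2\ell d/\epsilon$ pivots in expectation. The second implies
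$$\mathbb E\sum_{\text{pivots }i}(n_i-1)\le\frac{2\ell t}{\epsilon'n}\sum_{i\in J}\frac{\ell\nu_i\Lambda^{3/2}}{t\epsilon'}\le\frac{2\ell^2d^2}{\epsilon^2}.$$
There are $O(\log n)$ levels, and the remaining work takes time $\tilde O(nd+d^3)$. ∎

HECTARE makes $O(n\log n)$ randomized calls in total. For large $C_0$, it therefore fails with probability at most $\delta/2$.

## 5 The Network Backend

Let $x$ be uniform on $x_1,\dots,x_n$. Put $M=\mathbb Ex^{\otimes4}$ and $\mu=\max_{\|v\|=1}\mathbb E\langle x,v\rangle^4$. By Cauchy–Schwarz, $\|C_T\|\le\sqrt{\mu|T|/n}$. The backend outputs $\hat\rho_k=\sqrt{\hat\mu k/n}$, where $\hat\mu$ comes from the next lemma.

**Lemma 5.1.** *A number $\hat\mu\in[\mu,d^{1/8+\gamma}\mu]$ can be computed deterministically in time $O(nd^4)+d^{O_\gamma(1)}$.*

We call the indices of a tensor its *legs*. Joining two legs means summing over a common index. Fix a unit vector $v$ that attains $\mu$; it is used only in the analysis.

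### 5.1 Contraction Inequalities

Let $\mathbf x$ be the tensor product of $m$ independent copies of $x$. The standard tensorization of hypercontractivity, due to Bonami and Beckner, states that
$$\mathbb E\langle\Phi,\mathbf x\rangle^4\le\mu^m\|\Phi\|^4\qquad\text{for all }\Phi\in(\mathbb R^d)^{\otimes m}.\tag{6}$$
To see this, let $\Phi_1,\dots,\Phi_d$ be the slices of $\Phi$ along its last leg, and let $\mathbf x'$ omit the last copy. Averaging over that copy and applying Minkowski's inequality bounds the left side by $\mu(\sum_s\|\langle\Phi_s,\mathbf x'\rangle\|_4^2)^2$. Induction then gives (6).

**Claim 5.2 (Merging).** *Take tensors $\Phi_1,\dots,\Phi_r$ and $m$ copies of $M$. Join three legs of each copy to three different tensors $\Phi_a$, and leave all other legs open. The result has norm at most $\mu^m\prod_a\|\Phi_a\|$.*

*Proof.* We may assume that the $\Phi_a$ have no open legs, since we can fix the indices on those legs and then sum the squared inequalities. Pair the $m$ remaining legs with a unit tensor $\Phi_0$.

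The resulting scalar is $\mathbb E\prod_{a=0}^r\phi_a$. Here each copy of $M$ supplies an independent copy of $x$, and $\phi_a$ evaluates $\Phi_a$ on the distinct copies joined to it. Every copy occurs in exactly four factors. Finner's inequality [Fin92] states that, for functions of independent variables with this property, $|\mathbb E\prod_a\phi_a|\le\prod_a\|\phi_a\|_4$. Apply (6) to each factor. ∎

Fix an even integer $N\ge\max\{4,2/\gamma\}$. The *ring* is the tensor of order $N$ given by
$$\mathcal R(u_1,\dots,u_N)=\operatorname{tr}\prod_{j=1}^{N/2}M(u_{2j-1},u_{2j},\cdot,\cdot).$$
We call its $N/2$ copies of $M$ its *links*.

**Claim 5.3.** *For every $\Phi\in(\mathbb R^d)^{\otimes m}$,*
$$\mu^{mN/2}\langle\Phi,v^{\otimes m}\rangle^N\le\mathcal R^{\otimes m}(\Phi,\dots,\Phi)\le d^m\mu^{mN/2}\|\Phi\|^N .$$
*In particular, $\|\mathcal R\|\le\mu^{N/2}d^{1+N/4}$.*

*Proof.* Put $\phi=\langle\Phi,\mathbf x\rangle$. The middle expression is $\operatorname{tr}B^{N/2}$, where $B=\mathbb E\phi^2\mathbf x\mathbf x^\top\succeq0$ has dimension $d^m$. By (6) and Cauchy–Schwarz, $\|B\|\le\mu^m\|\Phi\|^2$. This gives the upper bound.

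Since $v$ is a maximizer, $\mathbb E\langle x,v\rangle^3x=\mu v$. With $a=\langle v^{\otimes m},\mathbf x\rangle$, it follows that
$$\|B\|\ge\mathbb E\phi^2a^2\ge\frac{(\mathbb E\phi a^3)^2}{\mathbb Ea^4}=\mu^m\langle\Phi,v^{\otimes m}\rangle^2.$$
This gives the lower bound.

For the last assertion, take $m=2$ and $\Phi=\sum_se_s\otimes e_s$. Then $\|\Phi\|=\sqrt d$, and the middle expression equals $\|\mathcal R\|^2$. ∎

### 5.2 Proof of Lemma 5.1

For a word $w\in\{1,2,N\}^N$, place a ring at each point of the box $[w_1]\times\dots\times[w_N]$. On each line in direction $j$, join the $j$th legs of its $w_j$ points, in order, to a connector. The connector is $v$ if $w_j=1$, the identity matrix if $w_j=2$, and another ring if $w_j=N$.

Let $\Gamma(w)$ be the resulting scalar, and let $\theta(w)=\Gamma(w)^{1/(w_1\cdots w_N)}$. We output
$$\hat\mu=\theta(N,\dots,N)^{1/N}.$$
This network does not involve $v$, and its size depends only on $N$. This gives the stated running time.

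**Changing one letter.** Fix all letters except $w_j$, and let $m$ be their product. Each slice of the box perpendicular to direction $j$ contracts to the same tensor $\Phi$ of order $m$. For $w_j=1,2,N$, the value $\Gamma(w)$ is, respectively,
$$\langle\Phi,v^{\otimes m}\rangle,\qquad\|\Phi\|^2,\qquad\mathcal R^{\otimes m}(\Phi,\dots,\Phi).$$
The last two are nonnegative, and $\Gamma(1,\dots,1)\ge\mu^{N/2}$ by Claim 5.3. Hence every $\Gamma(w)$ is nonnegative. Taking $(mN)$th roots in Claim 5.3 gives
$$\mu^{1/2}\,\theta|_{w_j=1}\le\theta|_{w_j=N}\le d^{1/N}\mu^{1/2}\,\theta|_{w_j=2}.$$
Changing the letters one at a time yields
$$\mu^N\le\theta(N,\dots,N)\le d\,\mu^{N/2}\,\theta(2,\dots,2).\tag{7}$$

**Bounding the cube.** The network for $(2,\dots,2)$ has a ring at each vertex of the $N$-dimensional cube. At each even vertex, expand the trace in the standard basis. This produces $d^{2^{N-1}}$ terms. In each term, every even ring has become a chain: a unit start vector, then $N/2$ links, then a unit end vector.

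Fix one term. For $0\le j\le N/2$, a *$j$-cell* is a subcube in which only the first $2j$ coordinates vary. Its tensor is the contraction of the rings at its odd vertices with the start vectors and first $j$ links at its even vertices.

The tensor of a $j$-cell is obtained from those of its four $(j-1)$-cells by adding the $j$th link of each even vertex $u$. This link is joined to the cell of $u$ and to the cells of the neighbours of $u$ in directions $2j-1$ and $2j$. These three cells are different, so Claim 5.2 applies.

By induction, the tensor of the whole cube has norm at most $(\mu^{N/2}\|\mathcal R\|)^{2^{N-1}}$. Pairing it with the unit end vectors does not increase this bound. Summing the terms and using Claim 5.3 gives
$$\theta(2,\dots,2)\le\big(d\mu^{N/2}\|\mathcal R\|\big)^{1/2}\le\mu^{N/2}d^{1+N/8}.$$
Together with (7), this shows that $\mu\le\hat\mu\le\mu d^{1/8+2/N}$. ∎

This also completes the proof of Theorem 1.1.

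## 6 Tightness from Finitely Many Moments

### 6.1 Proof Sketch

We show that small sets carry little covariance, that few samples have large $b_i$, and that the first-order effect is at least of order $k/n$. We then bound $\hat\rho_k$. Samples with moderate $b_i$ are controlled by the backend, and the others by their size windows. Balancing these two cases gives the exponent $1-4/q$.

### 6.2 Symmetries and Renormalization

Replace $X$ by $\Sigma_*^{-1/2}X$, replace $Y$ by $\xi/\|\xi\|_2$, and transform $e$ and $Q$ accordingly. This preserves $z$ and $r$, and it only rotates the vectors $x_i$ and $y_i$. We may therefore assume that $\bar X=(X,\xi)$ has identity second moment, that $Y=\xi$, and that $Z=\langle e,X\rangle$ with $\|e\|=1$.

Put
$$K=\kappa\delta^{-1/q},\qquad R=2K^2dn^{2/q},\qquad h=dn^{2/q-1},\qquad h'=dn^{4/q-1}.$$
Write $a\lesssim b$ for $a\le(K\ell)^{O(1)}b$, where the exponent is absolute and in particular independent of $q$.

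In both cases of Theorem 1.2, $\chi_k\ge d^{q/(q-4)}/n\ge1/n$. Consequently,
$$h'\le\chi_k^{1-4/q},\qquad h\le\chi_k^{1-2/q}.\tag{8}$$
We may assume that $h'\le(K\ell)^{-C_1}$ for a large absolute constant $C_1$, since otherwise the theorem is vacuous. In particular, $24R<n$.

Each claim below holds with probability $1-O(\delta)$. Rescaling $\delta$ at the end changes $K$ and $\ell$ only by constant factors.

**Claim 6.1.** *We have $\frac1n\sum_i\|\bar X_i\|^q\le(2K^2d)^{q/2}$, and hence $\max_i\|\bar X_i\|^2\le R$. Moreover, if $J$ is either half or all of $[n]$, then*
$$\Big\|\frac1n\sum_{i\in J}\bar X_i\bar X_i^\top-\frac{|J|}nI\Big\|\lesssim\sqrt h .$$

*Proof.* Minkowski's inequality gives $\big\|\|\bar X\|^2\big\|_{q/2}\le\kappa^2(d+1)$. Markov's inequality then gives the first assertion, and also $\Pr[\|\bar X\|^2>R]\le\delta/n$.

By Hölder's inequality, truncating at $\|\bar X\|^2\le R$ changes the second-moment matrix by at most $\kappa^2(\delta/n)^{1-2/q}\le\kappa^2h$. Apply Fact 2.1 to the truncated terms, whose norms are at most $R/n\lesssim h$. ∎

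### 6.3 Uniform Tail Bounds

**Claim 6.2.** *Simultaneously for all $V\subseteq[n]$,*
$$\|\Sigma_V\|,\ \|C_V\|\lesssim(|V|/n)^{1-2/q}+h.$$
*In addition, $\mu\lesssim1+d^2n^{4/q-1}$.*

*Proof.* Fix $t\le R$ and let $m=\lceil4R/t\rceil$. For a unit vector $v$, suppose that $B=\{i:\langle X_i,v\rangle^2>t\}$ is nonempty. Choose signs so that $X_i'=\pm X_i$ satisfies $\langle X_i',v\rangle>\sqrt t$ on $B$. Let $w$ be a shortest sum of $m$ of these vectors, with repetition allowed. Then $\|w\|\ge m\sqrt t$, so $\|w\|^2/m\ge4R$.

Replacing a summand $X_j'$ by any $X_i'$ with $i\in B$ cannot shorten $w$. Hence $\langle w,X_i'\rangle\ge\langle w,X_j'\rangle-2R$. Averaging over the summands gives
$$|\langle w,X_i\rangle|\ge\frac{\|w\|^2}m-2R\ge\frac{\sqrt t}2\|w\|\qquad\text{for all }i\in B.$$

There are at most $(2n)^m$ signed index sequences that can describe $w$. Fix one of them, and condition on the samples it uses. If $w\ne0$, each other sample satisfies $|\langle w,X_i\rangle|\ge\sqrt t\|w\|/2$ independently, with probability at most $(4\kappa^2/t)^{q/2}$.

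Apply the scalar case of Fact 2.1 with $u=m\ell$, and take a union bound over the sequences and over $t$. Since $m\le5R/t$, we obtain, for all unit vectors $v$ and all $t\le R$,
$$\frac1n\#\{i:\langle X_i,v\rangle^2>t\}\le2\Big(\frac{4\kappa^2}t\Big)^{q/2}+\frac{10\ell R}{nt}.\tag{9}$$
For $t>R$ the count is zero.

For nonempty $V$, sum (2) over $V$, taking for $t_0$ the least power of two that is at least $4\kappa^2(n/|V|)^{2/q}$. The term $t_0|V|/n$ is $\lesssim(|V|/n)^{1-2/q}$. By (9), each of the at most $\ell$ levels contributes $\lesssim(|V|/n)^{1-2/q}+h$. This bounds $\|\Sigma_V\|$.

For the fourth moment, samples with $\langle X_i,v\rangle^2\le8\kappa^2$ contribute at most $64\kappa^4$. For $t\ge4\kappa^2$, those with $t<\langle X_i,v\rangle^2\le2t$ contribute at most $4t^2$ times the right side of (9). Since $q>4$, this is $\lesssim1+R^2/n$.

Finally, Claim 6.1 gives $\Sigma\succeq I/2$. Both estimates therefore transfer from $X_i$ to $x_i$. ∎

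### 6.4 Influence Scores

**Claim 6.3.** *The following hold.*

1. $\max_i(|z_i-Z_i|+|r_i-\xi_i|)\lesssim\sqrt{h'}$.
2. $\frac1n\sum_ib_i^{q/2}\le(9K^2)^{q/2}$.
3. $\operatorname{Top}_k(\alpha)\ge k/(8\kappa n)$ *for all* $k\le n/2$.

*Proof.* Markov's inequality gives
$$\frac1n\sum_i(Z_i^2+\xi_i^2)^{q/2}\le(2K^2)^{q/2}.\tag{10}$$
Let $\Sigma_{-i}=\Sigma-X_iX_i^\top/n$, let $\beta_{-i}$ be the fit without sample $i$, and put $H_i=X_i^\top\Sigma^{-1}X_i/n\lesssim h$. The Sherman–Morrison formula gives
$$\sigma_zz_i=(1-H_i)\big(Z_i+\langle\Sigma_{-i}^{-1}e-e,X_i\rangle\big),\qquad\sigma_rr_i=(1-H_i)\big(\xi_i-\langle\beta_{-i},X_i\rangle\big).$$

By Claim 6.1, each of $|\sigma_z-1|$, $|\sigma_r-1|$, $\|\Sigma_{-i}^{-1}e-e\|$ and $\|\beta_{-i}\|$ is $\lesssim\sqrt h$. The last two vectors are independent of $X_i$, if we define them to be zero when $\Sigma_{-i}$ is singular. By Markov's inequality and a union bound, their inner products with $X_i$ are at most $Kn^{1/q}$ times their norms, for all $i$. By (10), also $|Z_i|,|\xi_i|\lesssim n^{1/q}$.

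Since $n^{1/q}\sqrt h=\sqrt{h'}$, part 1 follows. Part 2 follows from part 1, (10) and Minkowski's inequality.

For part 3, we use the standard bound for iid nonnegative variables $W_i$: their average falls below $\mathbb EW/2$ with probability at most $\exp(-n(\mathbb EW)^2/(8\mathbb EW^2))$. For $W=|Z\xi|$, this probability is at most $\exp(-n/(8\kappa^6))\le\delta$. Together with part 1, this gives $\frac1n\sum_i|\alpha_i|\ge1/(4\kappa)$.

The normal equations give $\sum_i\alpha_i=0$. Thus the concave function $k\mapsto\operatorname{Top}_k(\alpha)$ vanishes at $0$ and $n$, and its maximum is at least $1/(8\kappa)$. For $k\le n/2$, concavity shows that it is at least $k/n$ times this maximum. ∎

### 6.5 Quality of the Pivot Backend

**Claim 6.4.** *In each half, $\max_iG_{ii}\le6R$ and $\max_{i\ne j}|G_{ij}|\le G_{\max}:=6K^2\sqrt d\,n^{2/q}$. For $k\le n/\sqrt d$, the pivot backend satisfies*
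$$\hat\rho_k\lesssim(k\sqrt d/n)^{1-2/q}+h+\epsilon .$$

*Proof.* By Claim 6.1, $Q\succeq I/6$, which gives the bound on $G_{ii}$. Condition on the other half and on such a $Q$. The vectors $y_i$ are then iid, with $\|\langle y_i,v\rangle\|_q\le3K\|v\|$. For $i\ne j$, we have $\|G_{ij}\|_q\le6\kappa^2\sqrt d$. Markov's inequality and a union bound give the bound on $G_{ij}$.

Since $\nu_i^2\le24\|X_i\|^2$, Claim 6.1 implies
$$\frac1n\sum_{i\in J}\nu_i^q\le(48K^2d)^{q/2}.\tag{11}$$
Hence $D\le24R<n$ and $\epsilon'\lesssim\epsilon$.

Consider a level $t=144K^2\sqrt d\,u$ with $u\ge1$. By (11), $|W_t|/n\le u^{-q/2}$. Claim 6.2 therefore gives $\omega_t\lesssim u^{1-q/2}+h$.

Next fix $i$, and condition on a value of $y_i$ with $\|y_i\|^2\le t\sqrt d$. For $j\ne i$,
$$\|4G_{ij}/t\|_q\le12K\|y_i\|/t\le u^{-1/2},\qquad w_{ij}\le|4G_{ij}/t|^{q-2}.$$
By Hölder's inequality, $\|\mathbb Ew_{ij}y_jy_j^\top\|\le9K^2u^{1-q/2}$. On the event that all off-diagonal entries are bounded by $G_{\max}$,
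$$S_{i,t}\preceq\frac1n\sum_{j\in J\setminus\{i\}}w_{ij}\,\mathbf 1\big[\|y_j\|^2\le t\sqrt d,\ |G_{ij}|\le G_{\max}\big]\,y_jy_j^\top .$$
The terms on the right are conditionally independent and have norm at most $G_{\max}\sqrt d/n=6K^2h$. Fact 2.1 and a union bound over $i$ and $t$ give $\|S_{i,t}\|\lesssim u^{1-q/2}+h$ for all $i\in I_t$.

Thus $\tau_t\lesssim u^{1-q/2}+h+\epsilon$. Put $\eta=k\sqrt d/n$, and choose $t_0$ so that its value of $u$ lies in $[\eta^{-2/q},2\eta^{-2/q}]$. Then $t_0k/n\lesssim\eta^{1-2/q}$, and $u^{1-q/2}\le\eta^{1-2/q}$ at every level $t\ge t_0$. Summing over the levels proves the claim. ∎

### 6.6 Proof of Theorem 1.2

Fix $k$ with $P\chi_k^{1-4/q}\le1$, and write $\chi=\chi_k\le1/P$. We first check that
$$\hat\rho_{k'}\lesssim\chi^{1-2/q}.\tag{12}$$
For the pivot backend, this follows from Claim 6.4 and (8). For the network backend, the hypothesis on $n$ and Claim 6.2 give $\mu\lesssim1$. Lemma 5.1 then gives $\hat\rho_{k'}\lesssim\chi$. In particular, for large $C$ we have $\hat\rho_{k'}\le1/2$ and $k\le n/2$.

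Let $b_*=9K^2\chi^{-2/q}$. If $b_i\le2b_*$, then (12) gives $\pi_i\lesssim\chi^{1-4/q}$.

Otherwise, choose a power of two $b\ge b_*$ with $b\le b_i<2b$. By Claim 6.3(2), the size window at $b$ contains at most a $(9K^2/b)^{q/2}$ fraction of the samples, and $b\le9K^2n^{2/q}$. Claim 6.2 and (8) now give
$$\pi_i\lesssim b\Big(\frac{9K^2}b\Big)^{q/2-1}+bh\lesssim\Big(\frac{9K^2}{b}\Big)^{q/2-2}+h'\le2\chi^{1-4/q}.$$
The last step uses $q>4$ and $b\ge b_*$.

Both $L_k$ and $U_k$ lie within $\frac kn\max_i\pi_i$ of $\operatorname{Top}_k(\alpha)$. By Claim 6.3(3), their relative distance from it is $\lesssim\chi^{1-4/q}$. Taking $C$ large enough proves the theorem. ∎

## 7 Tightness on Well-Behaved Data

We now prove Theorem 1.3. Gaussian noise spreads out the influence scores, so only $\tilde O(k)$ samples can compete for the top $k$ places. A small rank window contains all of them.

Set $q=\log^2n$, so that $\delta=e^{-q}$. Integrating the tails shows that the model is $(q,\kappa)$-regular with $\kappa=\operatorname{polylog}(n)$. Thus $K$ and $\ell$ are polylogarithmic, $n^{1/q}=O(1)$, and $h,h'=O(d/n)$. For large $C$, Claims 6.1–6.4 apply.

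Let $g=1/(200\log n)$. Claim 6.3 gives $\max_ib_i=\tilde O(1)$. By (5), Lemma 5.1 and Claims 6.2 and 6.4, each backend satisfies $\hat\rho_{k'}\le\tilde O(1)\cdot\log^{-C/2}n$ in its stated range. The hidden factors do not depend on $C$. For large $C$ we therefore have
$$\hat\rho_{k'}\le\tfrac12,\qquad\max_i\pi_i\le g,\qquad\max_i|\alpha_i-Z_i\xi_i|\le g.\tag{13}$$

Let $\alpha_{(k)}$ be the $k$th largest score, and let $\mathcal D_k=\{i:\alpha_i\ge\alpha_{(k)}-g\}$.

**Claim 7.1.** *With probability $1-O(\delta)$, we have $|\mathcal D_k|=O(k+\ell)$ for all $k$.*

*Proof.* Put $p(\theta)=\Pr[Z\xi>\theta]$. We first show that
$$p(\theta-4g)\le O(p(\theta))+1/n\qquad\text{for all }\theta\in\mathbb R.\tag{14}$$
The Paley–Zygmund inequality gives $\Pr[|Z|\ge1/2]=\Omega(1)$. Hence $p(1)=\Omega(1)$, which settles the case $\theta\le1$.

For $\theta>1$, condition on $Z$. It suffices to show that the Gaussian tail function $\Psi$ satisfies $\Psi((1-4g)x)\le2\Psi(x)+1/n$ for all $x>0$. If $(1-4g)x\ge\sqrt{2\log n}$, the left side is at most $1/n$. Otherwise, $x\le2\sqrt{\log n}$. Since $-\Psi'(y)/\Psi(y)\le y+1$ for $y\ge0$, the logarithm of the ratio of the two tails is at most $4gx(x+1)<\log2$. This proves (14).

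Let $N(\theta)=\#\{i:Z_i\xi_i>\theta\}$. By Fact 2.1, for all $\theta\in g\mathbb Z\cap[-n,n]$,
$$np(\theta)/2-\ell\le N(\theta)\le2np(\theta)+\ell .$$
Take the grid point $\theta\in[\alpha_{(k)}+g,\alpha_{(k)}+2g)$. By (13), $N(\theta)<k$ and $|\mathcal D_k|\le N(\theta-4g)$. The first inequality gives $np(\theta)\le2(k+\ell)$, and (14) completes the proof. ∎

The set $\mathcal D_k$ is an initial segment of the ranking, so it lies in a rank window of size $O(k+\ell)$. By Claim 6.2,
$$\bar\pi:=\max_{i\in\mathcal D_k}\pi_i=\tilde O\big((d+k)/n\big).$$
Outside $\mathcal D_k$, (13) gives $\alpha_i+\pi_i\le\alpha_{(k)}$. Hence every $i$ satisfies
$$\alpha_i+\pi_i\le\max\{\alpha_i,\alpha_{(k)}\}+\bar\pi .$$
It follows that $U_k\le\operatorname{Top}_k(\alpha)+k\bar\pi/n$. The $k$ largest scores belong to $\mathcal D_k$, so also $L_k\ge\operatorname{Top}_k(\alpha)-k\bar\pi/n$. Claim 6.3(3) now gives Theorem 1.3. ∎

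## 8 Hardness

To prove Theorem 1.4, we encode the independence number of a graph in the interaction between rare samples.

### 8.1 The Distribution

Take a graph with $p\ge2$ vertices and independence number $\iota$. Let $B=(I-\mathrm{Adj})/p$, with columns $c_j$. We use the bilinear encoding
$$\max_{s,s'\in[0,1]^p}s^\top Bs'=\iota/p.\tag{15}$$
The maximum is attained at indicators of sets $S,S'$. At such a point, $p\,s^\top Bs'$ is at most $|S\cap S'|$ minus the number of edges inside $S\cap S'$, which is at most $\iota$. A maximum independent set gives equality.

Let $a$ be a large integer constant such that $aq$ is an integer. Put
$$A=p^a,\qquad\theta=A^{-q}/p,\qquad n=\theta^{-7},\qquad k=4p\theta n,\qquad d=p+1 .$$
Then $n=\operatorname{poly}(p)$, and $d^c\le k\le n/d^c$ for large $a$. Below, $O^*$ hides factors $p^{O(1)}$ that do not depend on $a$.

Write $X=(u,W)\in\mathbb R\times\mathbb R^p$, and let $e$ select the coefficient of $u$. For each $j\in[p]$, the distribution has four atoms:

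| Kind | $(u,W,Y)$ | Mass |
|---|---|---|
| 1 | $(A,\ Ae_j,\ 1/A)$ | $\theta$ |
| 2 | $(1/A,\ Ac_j,\ A)$ | $\theta$ |
| 3 | $(1,\ -e_j,\ 0)$ | $\theta A^2$ |
| 4 | $(0,\ -c_j,\ 1)$ | $\theta A^2$ |

The remaining mass is uniform on $\{\pm1\}^{p+2}$. Every sample has $|uY|\le1$. Kinds 3 and 4 cancel the large cross moments of kinds 1 and 2, so $\mathbb EuW$, $\mathbb EYW$ and $\mathbb EuY$ are all $O^*(\theta)$.

We check regularity. The second-moment matrix is $I+O^*(A^{2-q})$. For a unit linear function, kinds 1 and 2 contribute at most $2p\theta(2A)^q=2^{q+1}$ to the $q$th moment. Kinds 3 and 4 contribute at most $2^{q/2}$. The cube contributes at most $q^{q/2}$, by Khintchine's inequality. For large $a$, the variables $Z,\xi$ are close in $L_2$ to $u,Y$, so $\mathbb E|Z\xi|\ge\frac12\|Z\|_2\|\xi\|_2$. The distribution is therefore $(q,10\sqrt q)$-regular.

### 8.2 Proof of Theorem 1.4

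Each product of two coordinates has variance $O(1/\theta)$. By Chebyshev's inequality, with probability at least $0.99$, all empirical second moments and the frequencies of all $4p$ atoms are within $\theta^2$ of their means. We may also include in this event that at least $n/4$ cube samples have $uY=1$. Assume that it occurs.

Let $|T|\le k$. Let $\theta ns_j$ and $\theta ns_j'$ count the removed samples of kinds 1 and 2 with index $j$, so that $s,s'\in[0,1+\theta]^p$. The second moments of the retained samples, normalized by $n$, satisfy
$$m_{uW}=-\theta A^2s+O^*(\theta),\qquad m_{WY}=-\theta A^2Bs'+O^*(\theta),\qquad m_{uY}=O^*(\theta),$$
$$m_{uu}=1+O^*(\theta A^2),\qquad m_{WW}=I+O^*(\theta A^2).$$
By the Schur complement formula,
$$\langle\beta_{-T},e\rangle=\frac{m_{uY}-m_{uW}^\top m_{WW}^{-1}m_{WY}}{m_{uu}-m_{uW}^\top m_{WW}^{-1}m_{uW}}=m_{uY}-\theta^2A^4s^\top Bs'+O^*(\theta^2A^2+\theta^3A^6).$$
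Subtracting this from the same formula for $T=\emptyset$ gives, in the original units,
$$\langle\beta-\beta_{-T},e\rangle=\frac1n\sum_{i\in T}u_iY_i+\theta^2A^4\big(s^\top Bs'+O^*(A^{-2}+A^{2-q})\big).$$

The first term is at most $k/n$, and (15) gives $s^\top Bs'\le(1+\theta)^2\iota/p$. Conversely, remove all samples of kinds 1 and 2 whose index lies in a maximum independent set. There are at most $k$ of these. Complete $T$ with cube samples that have $uY=1$. Then the first term equals $k/n$, and $s^\top Bs'\ge(1-\theta)^2\iota/p$. So, for large $a$,
$$\Delta_k=\frac kn\big(1+\zeta(\iota+\vartheta)\big),\qquad\text{where }\zeta=\frac{A^{4-q}}{4p^3}\text{ and }|\vartheta|\le0.1.\tag{16}$$

**The case $q<4$.** Choose $a$ so that $\zeta\ge10$. Then $n\Delta_k/(k\zeta)$ is within $0.2$ of $\iota$. Bounds with ratio $d^{1-\gamma}$ therefore approximate $\iota$ within a factor $2(p+1)^{1-\gamma}$. Approximating the independence number within $p^{1-\gamma/2}$ is NP-hard [Hås99, Zuc07].

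**The case $q\ge4$.** Here (16) gives $\Delta_k\le2k/n$. Since $k/n=4A^{-q}$, we can choose $a$ so that $(k/n)^{1-4/q+\gamma}\le\zeta/4$. The assumed ratio then implies $U_k-L_k\le\zeta k/(2n)$. Hence
$$\frac{nU_k/k-1}{\zeta}\in[\iota-0.1,\ \iota+0.6],$$
which determines $\iota$.

In both cases, the reduction takes randomized polynomial time and succeeds with probability greater than $2/3$. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
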